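# The expressive power of negative probabilities in logic programs with unbounded populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic logic program (PLP) with negative rule probabilities is proper if no model receives a negative probability. We determine what a single negation-free program can represent when it must be proper, on all of its predicates, for every population size $n$. Programs have no constants, and may use auxiliary predicates and real parameters independent of $n$. The target distribution must be obtained exactly, given a success condition that fails with probability at most $2^{-k(n)}$ for a prescribed polynomial $k$. Some failure is unavoidable in general.

The families representable for every $k$ are exactly the exchangeable families obtained by normalizing a nonnegative GapP function with finitely many real weights, where the normalizing constant is at least $2^{-\mathrm{poly}(n)}$. They include every constant-free Markov logic network whose hard constraints are satisfiable for all $n$.

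We also give a syntactic class of programs that are always proper. With rational probabilities, it approximates to exponential accuracy exactly the exchangeable families that can be sampled to that accuracy in polynomial time. For general rational programs, properness for all populations is undecidable. In the propositional case, properness is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and approximate inference in proper programs is complete for promise-AWPP.

*Keywords:* Negative probability; Cyclic logic programs; Unbounded populations; Markov logic; Descriptive complexity

## 1. Introduction

A relational model is written once and applied to populations of every size, so it represents a family of distributions. For ordinary PLPs these families are very limited. Weitkämper [24] showed that a PLP with stratified negation is asymptotically equivalent to one in which every predicate is a quantifier-free function of independent facts. Query probabilities therefore converge, and even Carnap's measure $m^*$, which gives Laplace's rule of succession, cannot be represented.

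Buchman and Poole [3] proposed negative rule probabilities, and showed that they add expressiveness for a fixed population. For unbounded populations they analyzed one two-rule program, and found that requiring properness at every size cancels the gain. They left three problems open: how to gain expressiveness for unbounded populations, how to ensure properness, and how to perform approximate inference.

We show that, once auxiliary predicates are available, negative probabilities themselves solve the first problem. Theorem 1 characterizes the families that proper negation-free programs represent with exponentially small failure probability. The class contains Markov logic [22] and relational logistic regression [16]. It does not grow if we allow consistent negation, complex probabilities, improper auxiliary predicates, or conditioning on polynomial-time evidence of probability at least $2^{-\mathrm{poly}(n)}$. Theorems 2 and 3 address the other two problems. Both are computationally hard in general, but they become easy in a syntactic fragment that still approximates every efficiently samplable exchangeable family.

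Buchman and Poole [4] and Kuželka [18] proved full-expressiveness results for PLPs and for Markov logic using complex parameters. In both works the population is fixed first, and the model depends on it. Koponen [17] compared languages across population sizes, and showed that quantifier-free Markov logic and lifted Bayesian networks over the same vocabulary are incomparable. Cozman and Mauá [5] captured the class PP by inference in first-order Bayesian network specifications.

Markov networks can be encoded by independent facts together with evidence [11], and Jha and Suciu [15] used negative probabilities in such an encoding. There, normalization takes place outside the model, and the evidence can be exponentially unlikely. Our programs normalize themselves. Barrett et al. [1] showed that Turing machines with negative transition weights capture AWPP. Their machines need only have acceptance weight in $[0,1]$, whereas we require the joint distribution of all atoms to be nonnegative, including those that record the computation.

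## 2. Programs

### 2.1. Negative PLPs

We use the semantics of [3]. A **rule** has the form $p: h \leftarrow body$, where $p\le 1$ is real, $h$ is an atom, and $body$ is a conjunction of atoms. We omit $p$ when it is 1, and call the rule **deterministic**. Logical variables range over one **population** $\{1,\dots,n\}$, with $n\ge1$. There are no constants, function symbols or built-in relations.

A **negative PLP** is a finite multiset of rules. It is **positive** if every $p$ lies in $[0,1]$. Grounding creates one ground rule for each assignment of individuals, not necessarily distinct, to the variables of a rule. We assume that relational programs contain the deterministic fact $dom(X)$.

A **model** is a set of ground atoms. A **deterministic program realization (DPR)** keeps some ground rules and drops the others. Its weight is the product of $p$ over the kept rules and $1-p$ over the dropped ones. For a program $R$, let $\mathrm P_R(M)$ be the total weight of the DPRs whose least model is $M$. These numbers sum to 1.

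We call $R$ **proper** if $\mathrm P_R(M)\ge0$ for every $n$ and every model $M$. No predicate is marginalized out before this condition is checked.

### 2.2. Representing a family

Fix finitely many **visible** predicates, and call all others **auxiliary**. A **world** $\omega$ is a set of visible ground atoms. A **family** $Q$ gives a distribution $Q_n$ on worlds for each $n$. It is **exchangeable** if each $Q_n$ is invariant under permutations of the population. Polynomials used as bounds are nonzero and have nonnegative integer coefficients.

**Definition 1.** A **success condition** is a finite conjunction of statements $\forall \bar X\, b(\bar X)$ or $\forall\bar X\,\neg b(\bar X)$ about auxiliary predicates. A proper program $R$ **represents $Q$ with failure at most $\varepsilon(n)$** if there is a success condition $E$ such that, for all $n\ge1$ and all $\omega$,

$$\mathrm P_R(E)\ge 1-\varepsilon(n),\qquad \mathrm P_R(\omega\mid E)=Q_n(\omega).$$

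If $E$ is ignored, the visible marginal of $R$ is within total variation distance $\varepsilon(n)$ of $Q_n$.

### 2.3. Ordered populations

We use the classical theorem that Datalog with negated inputs captures polynomial time on ordered structures [21,6].

**Fact 1.** *Suppose that $succ$, $first$ and $last$ describe a linear order of the population, and that every other input relation is supplied together with its complement. Then each polynomial-time query on the ordered input is computed by a deterministic negation-free program.*

The complements of equality, $succ$, $first$ and $last$ need not be supplied, because the order defines them without negation. The case $n=1$ is covered by finitely many separate rules guarded by $first(X)\wedge last(X)$.

## 3. Motivating the construction

The nonconformist smokers of [3] want to differ from their friends. The natural program for them has a negation inside a cycle, and is inconsistent. In Markov logic one simply gives a positive weight to

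$$nonconformist(X)\wedge friends(X,Y)\wedge\big(smokes(X)\leftrightarrow\neg smokes(Y)\big).$$

Turning such networks into programs, for all populations at once, meets three obstacles.

1. The network is normalized separately for each $n$, and computing its partition function can be $\#\mathrm P_1$-hard [2]. A program has finitely many parameters and no normalization step.
2. The individuals are indistinguishable, so the program has no order along which to compute.
3. Every negative weight must cancel against DPRs with exactly the same least model. An atom that records the use of a negative rule can prevent this.

## 4. Count terms and saturation

### 4.1. Strengths can be polynomials in counts

The **strength** of a rule is $-\ln(1-p)$, and strengths of rules with a common head add up [3]. The probabilities $\frac12$ and $-1$ have strengths $\ln2$ and $-\ln 2$. As in relational logistic regression [16], additivity lets us build polynomials in counts.

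**Definition 2.** Write $[a]\in\{0,1\}$ for the truth value of $a$. A **count term** is built from integers and truth values of atoms by addition, multiplication, and summation of a logical variable over the population.

Since $n=\sum_Y[dom(Y)]$, integer polynomials in $n$ are count terms. Renaming bound variables and multiplying out puts any count term in the form

$$T(\bar X)=\sum_i c_i\sum_{\bar Y_i}[body_i(\bar X,\bar Y_i)],\qquad c_i\in\{1,-1\}.$$

We add $dom$ atoms so that every variable of $\bar Y_i$ occurs in $body_i$. The **block** $h(\bar X)\Leftarrow T(\bar X)$ contains, for each $i$, the rule $h(\bar X)\leftarrow body_i$. Its probability is $\frac12$ if $c_i=1$, and $-1$ if $c_i=-1$.

Consider the ground rules of a block that have head $h(\bar x)$ and a true body. The product of their values $1-p$ is $2^{-T(\bar x)}$. Thus, if $h$ is new and occurs nowhere else, its ground atoms are independent given the other atoms, with probabilities $1-2^{-T(\bar x)}$.

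**Example 1.** The following acyclic program is proper, because its count terms are squares:

$$\begin{aligned}
&\tfrac12: r(X,Y), && \mathit{off}(X)\Leftarrow n^2\Big(2\sum\nolimits_Y[r(X,Y)]-n\Big)^2,\\
&on(X)\Leftarrow(1-[\mathit{off}(X)])^2, && even\leftarrow on(X).
\end{aligned}$$

For odd $n$, we have $\mathrm P(even)\le n2^{-n^2}$. For even $n$, the atoms $on(x)$ are independent and have probability at least $\frac12\binom n{n/2}2^{-n}=\Theta(n^{-1/2})$, so $\mathrm P(even)\to1$. By the convergence law of [24], no ordinary stratified PLP stays within distance $\frac13$ of this family for all $n$, whatever auxiliary predicates it uses.

### 4.2. Saturation reweights some models and merges the others

Making every atom true when a flag is derived is known in disjunctive logic programming as saturation [8]. With negative probabilities it has the following effect.

**Proposition 1.** *Let $R$ be a negative PLP. Let $U$ be a set of its predicates such that no rule with head outside $U$ has a $U$-atom in its body. Form $R'$ by adding a new propositional atom $s$, any rules with head $s$ and bodies over the predicates of $R$, and the rules $u(\bar X)\leftarrow s$ for all $u\in U$.*

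*Let $q(M)$ be the product of $1-p$ over the ground rules for $s$ whose bodies hold in $M$. Let $U_n$ be the set of all ground $U$-atoms. For each model $M$ over the predicates of $R$, and each such model $B$ disjoint from $U_n$,*

$$\mathrm P_{R'}(M)=\mathrm P_R(M)\,q(M),\tag{1}$$

$$\mathrm P_{R'}(B\cup U_n\cup\{s\})=\sum_{M:\;M\setminus U_n=B}\mathrm P_R(M)\,(1-q(M)).\tag{2}$$

*All other models have probability 0.*

**Proof.** Fix a DPR of $R$ with least model $M$, and choose which rules for $s$ to keep. If no kept rule has its body in $M$, the least model is still $M$. These choices have total weight $q(M)$.

The remaining choices have total weight $1-q(M)$. They derive $s$, and hence all of $U_n$. They derive nothing else, because rules of $R$ with heads outside $U$ do not depend on $U$. □

When the rules for $s$ form a block, we say that we **saturate $U$ by $s\Leftarrow T$**. Then $q(M)=2^{-T(M)}$.

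**Example 2.** Consider

$$\{\ \tfrac12:a(X),\quad -1:s\leftarrow a(X),\quad p:s\leftarrow dom(X),\quad a(X)\leftarrow s\ \}.$$

A world with $j$ true atoms is reweighted by $2^j(1-p)^n$, so $\mathrm P(s)=1-(\frac32(1-p))^n$. For $p<\frac13$ the program is improper, and for $p>\frac13$ we get $\mathrm P(s)\to1$. For $p=\frac13$, the atom $s$ has probability 0 and the fair coins become coins of bias $\frac23$.

Equation (1) can magnify a rare event. Equation (2) merges all histories of a computation into one model, where their weights can cancel. We will use saturation once for each purpose.

## 5. Gap families

### 5.1. Weighted gap functions

**Definition 3.** A **weighted gap function** is a function on strings of the form

$$F(u)=\sum_{y\in\{0,1\}^{m}} s(u,y)\prod_{j=1}^r\theta_j^{\,e_j(u,y)}.\tag{3}$$

Here $m=m(|u|)$ is a polynomial and $\theta_1,\dots,\theta_r$ are fixed reals, called **weights**. The functions $s(u,y)\in\{-1,0,1\}$ and $e_j(u,y)\in\{0,\dots,m\}$ are computable in polynomial time.

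For $r=0$ this is the class GapP [10], which contains the integer-valued polynomial-time functions. Weighted gap functions are closed under negation, polynomial-time changes of argument, uniform sums over strings of polynomial length, and uniform products of polynomially many factors. The proofs are those for GapP. For a sum, append the index to $y$. For a product, concatenate the strings $y$, multiply the signs and add the exponents.

We encode $n$ in unary, and a world by its truth table.

**Definition 4.** An exchangeable family $Q$ is a **gap family** if there are a weighted gap function $F(n,\omega)\ge0$ and a polynomial $z$ such that

$$Q_n(\omega)=\frac{F(n,\omega)}{Z(n)},\qquad Z(n)=\sum_\omega F(n,\omega)\ \ge\ 2^{-z(n)}.$$

We do not assume that $Z(n)$ can be computed or approximated efficiently.

### 5.2. Gap functions are scaled expectations

**Proposition 2.** *For each weighted gap function $H(n,\omega)$ there are a polynomial $\ell$ and a polynomial-time randomized algorithm with output $A\in\{-1,0,1\}$ such that*

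$$\mathbb E\big[1-2^{-A}\big]=2^{-\ell(n)}H(n,\omega).$$

*The algorithm uses independent coins with finitely many fixed biases in $[0,1]$.*

**Proof.** Write $H$ as in (3), padding $y$ so that $m$ is a polynomial in $n$. Choose an integer $c\ge0$ with $|\theta_j|\le2^c$ for all $j$.

Draw $y$ uniformly. For each $j$, toss $e_j$ coins of bias $|\theta_j|/2^c$ and $c(m-e_j)$ fair coins. They all show heads with probability $2^{-rcm}\prod_j|\theta_j|^{e_j}$. If they do, let $A'$ be the sign of the term indexed by $y$, and otherwise let $A'=0$. Then $\mathbb E[A']=2^{-m-rcm}H$.

Output $A=A'$, except that $-1$ is changed to $0$ if a final fair coin shows heads. For $A=1,0,-1$, the value of $1-2^{-A}$ is $\frac12,0,-1$. Its expectation is therefore $\frac12\mathbb E[A']$. Take $\ell=m+rcm+1$. □

### 5.3. One real number normalizes all populations

The closure properties above do not include division. We store all the required reciprocals in one real number, using a series of Engel type. Each reciprocal can then be recovered approximately by an expression that is linear in that number.

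**Proposition 3.** *Let $Z(n)$ be a weighted gap function with $Z(n)\ge2^{-z(n)}$, let $z$ and $k$ be polynomials, and put $\varepsilon=2^{-k(n)}$. There is a weighted gap function $N(n)$, using one additional weight $\theta\in(0,1)$, such that for all $n\ge1$,*

$$1-\varepsilon/2\ \le\ N(n)Z(n)\ \le\ 1-\varepsilon/4.$$

**Proof.** Define

$$a_n=2^{z(n)+k(n)+3}Z(n),\qquad \rho_n=\sum_{i\ge n}\frac1{a_na_{n+1}\cdots a_i},\qquad\theta=\rho_1.$$

Since $k$ is nondecreasing, $a_i\ge8/\varepsilon$ for $i\ge n$. So the series converge, and $\rho_n$ and $\rho_{n+1}$ lie in $(0,\varepsilon/4]$. They satisfy $a_n\rho_n=1+\rho_{n+1}$. Induction on $n$ gives

$$\rho_n=\theta\prod_{i=1}^{n-1}a_i-\sum_{j=1}^{n-1}\ \prod_{i=j+1}^{n-1}a_i.$$

By the closure properties, $\rho_n$ is a weighted gap function. So is

$$N(n)=2^{z(n)}\big(2^{k(n)+3}-4\big)\rho_n.$$

Finally, $N(n)Z(n)=(1-\varepsilon/2)\,a_n\rho_n=(1-\varepsilon/2)(1+\rho_{n+1})$, which lies in the stated interval. □

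## 6. Proper negative PLPs represent exactly the gap families

### 6.1. The characterization

For comparison, we define a more permissive language. An **extended program** may have complex probabilities and negated body atoms, and it need not be proper. We require only the strong consistency of [3]: every DPR of nonzero weight has a unique stable model, which takes the place of the least model.

**Theorem 1.** *For an exchangeable family $Q$, the following are equivalent.*

*(a) $Q$ is a gap family.*

*(b) For every polynomial $k$, some proper negative PLP represents $Q$ with failure at most $2^{-k(n)}$.*

*(c) There are an extended program $R$, a polynomial-time decidable set $E$ of models, and a polynomial $z$, such that for all $n$ and $\omega$,*

$$|\mathrm P_R(E)|\ge2^{-z(n)},\qquad Q_n(\omega)=\mathrm P_R(\omega\wedge E)/\mathrm P_R(E).$$

*In (b), the only negative probability needed is $-1$, and it is needed only in rules for two propositional atoms.*

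**Proof.** Taking $k=1$ shows that (b) implies (c).

Assume (c). The number $\mathrm P_R(\omega\wedge E)$ is a sum of DPR weights over pairs consisting of a DPR and a stable model of it that satisfies $\omega\wedge E$. Such pairs have polynomial length and are recognizable in polynomial time. Each DPR weight is a product of polynomially many factors from a fixed finite set of complex numbers. Splitting each factor into its real and imaginary parts shows that both parts of $\mathrm P_R(\omega\wedge E)$ are weighted gap functions. The same holds for $\mathrm P_R(E)$. Hence

$$F(n,\omega)=\operatorname{Re}\big(\mathrm P_R(\omega\wedge E)\,\overline{\mathrm P_R(E)}\big)=Q_n(\omega)\,|\mathrm P_R(E)|^2$$

is a nonnegative weighted gap function whose sum is at least $2^{-2z(n)}$. This proves (a).

Now assume (a), fix $k$, and put $\varepsilon=2^{-k(n)}$. Apply Proposition 3 to $n!\,Z(n)$, and let $H(n,\omega)=N(n)F(n,\omega)$. Then $H$ is a weighted gap function, and

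$$n!\,H(n,\omega)=\gamma_nQ_n(\omega),\qquad 1-\varepsilon/2\le\gamma_n\le1-\varepsilon/4.\tag{4}$$

In particular, $H$ is nonnegative and invariant under permutations of the population. We build the program in four steps.

**Step 1: guess a world and an order.** The *base layer* has facts of probability $\frac12$ for $succ(X,Y)$, $first(X)$ and $last(X)$. For each visible predicate $a$, it also has such facts for $a(\bar X)$ and for a new predicate $a'(\bar X)$. Let $d\ge2$ be at least every visible arity. The deterministic rules are $dom(X)$ and

$$\begin{aligned}
&lt(X,Y)\leftarrow succ(X,Y), && bad\leftarrow lt(X,X),\\
&lt(X,W)\leftarrow lt(X,Y)\wedge succ(Y,W), && bad\leftarrow succ(X,W)\wedge lt(X,Y)\wedge lt(Y,W),\\
&cmp(X,X), && bad\leftarrow first(Y)\wedge lt(X,Y),\\
&cmp(X,Y)\leftarrow lt(X,Y), && bad\leftarrow last(X)\wedge lt(X,Y),\\
&cmp(X,Y)\leftarrow lt(Y,X), && bad\leftarrow a(\bar X)\wedge a'(\bar X),\\
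&set_a(\bar X)\leftarrow a(\bar X), && set_a(\bar X)\leftarrow a'(\bar X),
\end{aligned}$$

$$good(X_1,\dots,X_d)\leftarrow cmp(X_1,X_2)\wedge first(V)\wedge last(W)\wedge\bigwedge_a set_a(X_1,\dots,X_{\mathrm{arity}(a)}).$$

Define the nonnegative count term

$$\Delta=[bad]+\sum\nolimits_{\bar X}\big(1-[good(\bar X)]\big).$$

Call an outcome of the base layer *valid* if $\Delta=0$. This holds exactly when $lt$ is a strict linear order, $succ$, $first$ and $last$ are its successor relation and endpoints, and each $a'$ is the complement of $a$. There is thus one valid outcome for each pair of a world and an order. Each has probability $2^{-b(n)}$, where the polynomial $b(n)$ counts the ground random facts of the layer.

**Step 2: run the algorithm.** The *work layer* simulates the algorithm that Proposition 2 gives for $H$. Take predicates $y_1,\dots,y_g$ of a common arity $e$, with biases $\beta_1,\dots,\beta_g$, so that there are enough ground atoms of each required bias for every $n\ge1$. Add the facts

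$$\beta_i:y_i(\bar X),\qquad\tfrac12:y_i'(\bar X).$$

Call their outcome *clean* if each $y_i'$ is the complement of $y_i$. For one ground pair, the two clean outcomes have probabilities $\beta_i/2$ and $(1-\beta_i)/2$. So the whole outcome is clean with probability $2^{-w(n)}$, where $w(n)=gn^e$. Given that it is clean, the atoms $y_i(\bar x)$ are independent with biases $\beta_i$.

Add deterministic rules, whose heads are all new predicates, so that the following holds whenever the base is valid.

- The atom $clash$ holds iff both atoms of some pair $y_i(\bar x),y'_i(\bar x)$ are true. This takes one rule for each $i$.
- The atom $full$ holds iff every pair has a true atom. Each universal quantifier is expressed by a recursion that starts at $first$, follows $succ$ and ends at $last$.
- If the outcome is clean, $plus$ and $minus$ hold iff the algorithm outputs $1$ and $-1$, respectively. Its input is the world relabeled by the order, and its coins are the $y_i$, read in lexicographic order. Fact 1 supplies these rules.

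The two layers form a positive PLP $R_0$. The count term

$$S=[full]\,(1-[clash])\,([plus]-[minus])$$

always lies in $\{-1,0,1\}$. Over a valid base, it equals the algorithm's output if the outcome is clean, and 0 otherwise.

**Step 3: erase the computation.** Obtain $R_1$ by saturating the work layer by

$$t\Leftarrow\Delta+S.$$

By (1), every model without $t$ has nonnegative probability. By (2), each base outcome $B$ gives one model containing $t$, of probability

$$\mathrm P_{R_0}(B)\;\mathbb E_{R_0}\big[\,1-2^{-\Delta-S}\mid B\,\big].$$

If $B$ is invalid, then $\Delta+S\ge0$, so this number is nonnegative. If $B$ is valid and has world $\omega$, unclean outcomes contribute 0. Proposition 2 and the invariance of $H$ then give the value

$$2^{-L(n)}H(n,\omega)\ge0,\qquad L=b+w+\ell.\tag{5}$$

Hence $R_1$ is proper.

**Step 4: magnify.** Obtain $R$ by saturating all predicates of $R_1$ by

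$$\mathit{fail}\Leftarrow -L(n)+\big(L(n)+k(n)+2\big)\big(\Delta+1-[t]\big).$$

By Proposition 1, only three kinds of models can have nonzero probability.

1. Models without $\mathit{fail}$ in which $t$ holds and $\Delta=0$ are multiplied by $2^{L(n)}$. By (5), each now has probability $H(n,\omega)$. There are $n!$ of them for each $\omega$, so by (4) their total is $\gamma_n$.
2. The other models without $\mathit{fail}$ are multiplied by positive factors of at most $\varepsilon/4$. Since $R_1$ is proper, their probabilities are nonnegative and total at most $\varepsilon/4$.
3. The single model with $\mathit{fail}$ receives the remainder, which is at least $1-\gamma_n-\varepsilon/4\ge0$.

So $R$ is proper. For the success condition

$$E=\neg\mathit{fail}\wedge t\wedge\neg bad\wedge\forall\bar X\,good(\bar X)$$

we have $\mathrm P_R(\omega\wedge E)=\gamma_nQ_n(\omega)$, which proves (b). Negative probabilities occur only in the blocks for $t$ and $\mathit{fail}$. □

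If $F$ is in GapP, the program uses only the probabilities $1$, $\frac12$, $-1$ and $\theta$. If $Z(n)$ is also computable in polynomial time, $N(n)$ can be a directly computed dyadic rational, and $\theta$ is not needed.

### 6.2. Proper negative PLPs can represent Markov logic

**Corollary 1.** *For every polynomial $k$, each of the following families is represented by a proper negative PLP with failure at most $2^{-k(n)}$:*

1. *any constant-free Markov logic network with real weights and first-order formulas whose hard constraints are satisfiable for every $n$, and its marginal on any set of predicates;*
2. *any constant-free acyclic network of relational logistic regression models;*
3. *Carnap's $m^*$ on one unary predicate;*
4. *the output of a polynomial-time uniform family of quantum circuits over a finite gate set, read as a world and relabeled by a uniformly random permutation.*

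**Proof.** We check that each is a gap family.

For item 1, take $F=\prod_j(e^{w_j})^{\nu_j(\omega)}$ if $\omega$ satisfies the hard constraints, and $F=0$ otherwise. Here $\nu_j$ counts the true groundings of the formula of weight $w_j$. Every nonzero value is at least $2^{-\mathrm{poly}(n)}$. A marginal is obtained by summation.

For item 2, each ground atom contributes a factor $u_\nu/(1+u_\nu)$ or $1/(1+u_\nu)$. Here $u_\nu$ is a monomial in fixed positive weights, and $\nu$ is a vector of counts with polynomially many possible values. Multiply the factor by $\prod_{\nu'}(1+u_{\nu'})$, taken over all vectors within the bounds on the counts. This multiplier clears the denominator, is at least 1, and does not depend on $\omega$.

For item 3, take $F=j!\,(n-j)!$, where $j$ is the number of true atoms.

For item 4, expand the amplitudes as sums over computation paths, as in [12], and sum the output probabilities over the $n!$ relabelings. □

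In Markov logic, every possible world has probability at least $2^{-z(n)}$ for some polynomial $z$. Taking $k=z+n+1$ therefore makes every conditional probability, given any possible evidence, correct to within $2^{-n}$ even when $E$ is ignored.

### 6.3. The failure probability cannot be removed

**Proposition 4.** *Let $Q_n$ be uniform on the $n$ worlds in which exactly one individual satisfies $a$. For every proper negative PLP there is a polynomial $k$ such that its visible marginal has distance at least $2^{-k(n)}$ from $Q_n$ for all $n\ge2$.*

**Proof.** Let $M_0$ be the least model of the deterministic rules. A DPR of nonzero weight has least model $M_0$ exactly when it drops every rule whose body holds in $M_0$ and whose head does not. There are polynomially many such ground rules, and each has $p<1$. So $\mathrm P(M_0)=\prod(1-p)\ge2^{-k(n)}$ for some polynomial $k$.

The model $M_0$ is invariant under permutations, so $a$ holds in it of everyone or of no one. Its world has probability 0 under $Q_n$. By properness, the program gives that world probability at least $\mathrm P(M_0)$. □

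This $Q$ is a gap family. Hence no fixed program can, in general, improve the failure rate in Theorem 1 beyond $2^{-\mathrm{poly}(n)}$.

## 7. Programs that are proper by construction

The programs of Theorem 1 are proper because of a global balance. Example 1 is proper for a local reason, which can be made into a syntax.

**Definition 5.** A **layered program** has its predicates divided into successive layers, each of one of two kinds:

1. a layer defined by rules with probabilities in $[0,1]$, whose bodies use that layer and earlier ones;
2. a single predicate defined only by a block $h(\bar X)\Leftarrow T(\bar X)^2$, where $T$ uses only earlier layers.

**Theorem 2.** *Every layered program is proper. For an exchangeable family $Q$, the following are equivalent.*

*(a) For every polynomial $k$, some algorithm with fair coins samples, in time polynomial in $n$, a distribution within distance $2^{-k(n)}$ of $Q_n$.*

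*(b) For every polynomial $k$, some layered program with rational probabilities has a visible marginal within distance $2^{-k(n)}$ of $Q_n$ for all $n\ge1$.*

*In (b), the probabilities $1$, $\frac12$ and $-1$ suffice.*

Appendix A gives the proof. Its main step is to generate an order with high probability, without any reweighting. Ordering a structure by random counts is an idea from finite model theory [13,7]. Our blocks directly test counts only for equality, and we obtain comparisons from the four-square theorem.

## 8. Properness and approximate inference are hard in general

A promise problem is in **promise-AWPP** [9,1] if there are a GapP function $g$ and a polynomial $\ell$ such that $g(u)/2^{\ell(|u|)}$ lies in $[\frac23,1]$ on yes-instances and in $[0,\frac13]$ on no-instances.

**Theorem 3.** *For negative PLPs with rational probabilities:*

1. *Properness for all populations is undecidable, even for acyclic programs whose predicates have arity at most one.*
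2. *Properness of a propositional program is $\mathrm{coNP}^{\mathrm{PP}}$-complete.*
3. *Given a propositional program promised to be proper, and a literal promised to have probability at least $\frac23$ or at most $\frac13$, deciding which is complete for promise-AWPP. This problem has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

Appendix A gives the proof. Part 3 involves no evidence. For positive programs, the same problem is solved by drawing a constant number of samples.

## 9. Conclusions

Properness for all populations does not cancel the benefit of negative probabilities. With auxiliary predicates, real parameters and exponentially small failure, proper negation-free programs represent exactly the gap families. One saturation lets signed terms cancel, a second magnifies the result, and one real parameter supplies the normalization for every population size.

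This is a result about expressiveness. The parameter $\theta$ may be hard to compute, and rounding it may destroy properness. Layered programs avoid both difficulties. They need only three probability values, are proper by their syntax, and can be sampled in time polynomial in the population size.

It remains open which families are exact marginals of proper programs, with no success condition. We also do not know how much of Theorem 1 survives when the auxiliary predicates have bounded arity.

## Appendix A

### A.1. Proof of Theorem 2

**Proof.** The atoms of a layer are determined by the earlier layers and by the choice of that layer's rules. So the joint distribution is a product of one conditional distribution per layer. For the first kind of layer, this is the distribution of a positive PLP. For the second kind, the atoms are independent with probabilities $1-2^{-T^2}\in[0,1)$. This proves properness.

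Every count term is polynomially bounded in $n$. We can therefore sample layer by layer in polynomial time, approximating each rational coin with polynomially many fair bits. Thus (b) implies (a).

Assume (a), fix $k$, and let $\kappa=k+3$. We first build an *ideal* program, whose layers of the second kind are exact tests: $h(\bar x)$ holds iff $T(\bar x)\ne0$. The test with $T=1-[a]$ gives negation. Deterministic rules give conjunction and existential quantification. So we can define any first-order combination of earlier atoms and equations between count terms.

We let variables range over *index sets* $\{1,\dots,c\}\times\{1,\dots,n\}^d$, for constants $c$ and $d$. A predicate with such an argument abbreviates $c$ predicates with $d$ ordinary arguments in its place. Sums and quantifiers expand accordingly. An index set can be made larger than any given polynomial, for all $n\ge1$.

**Pools of integers.** Take index sets $I$ and $J$ with $|I|=m$ and $|J|\ge6m^2(m+\kappa)$. Take fair facts $u(j,i)$ and $v(j,i)$ for $j\in J$ and $i\in I$. The *pool* consists of the count terms

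$$D(j)=\sum_{i\in I}\big([u(j,i)]-[v(j,i)]\big).$$

For an integer $0\le q\le\sqrt m$,

$$\Pr[D(j)=q]=\frac{\binom{2m}{m}}{4^m}\prod_{i=1}^q\Big(1-\frac q{m+i}\Big)\ge\frac1{2m+1}\Big(1-\frac{q^2}{m+1}\Big)\ge\frac1{6m^2}.$$

Call the pool *complete* if it contains every such $q$. It is incomplete with probability at most $(\sqrt m+1)e^{-m-\kappa}\le2^{-\kappa}$.

**Comparisons.** Suppose that $|T|\le m$ and the pool is complete. By Lagrange's four-square theorem,

$$T\ge0\iff\exists j_1,j_2,j_3,j_4:\ T=D(j_1)^2+D(j_2)^2+D(j_3)^2+D(j_4)^2.$$

So a sufficiently large complete pool defines inequalities between count terms.

**An order.** Take a first pool $D$ with $m\ge(\kappa+2n)^2$. Add fair facts $r(x,j)$ for individuals $x$ and indices $j\in J$. Define $same(j,j')$ to mean $D(j)=D(j')$, and put

$$C(x,j)=\sum_{j'\in J}[same(j,j')]\,[r(x,j')].$$

This depends on $j$ only through $D(j)$. Each individual thus has a vector of counts, indexed by the values in the pool. Using a second pool for the comparisons, order these vectors lexicographically:

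$$lt(x,y)\iff\exists j\,\Big(C(x,j)<C(y,j)\ \wedge\ \forall j'\big(D(j')<D(j)\rightarrow C(x,j')=C(y,j')\big)\Big).$$

Fix a complete first pool. The vectors then have more than $\kappa+2n$ coordinates. Distinct coordinates and distinct individuals use disjoint sets of coins. Two independent fair binomials with the same positive number of trials agree with probability at most $\frac12$. So some two individuals have equal vectors with probability at most $n^22^{-\kappa-2n}\le2^{-\kappa}$. Allowing for incomplete pools, $lt$ is a linear order except with probability at most $3\cdot2^{-\kappa}$.

**Running the sampler.** Define $succ$, $first$ and $last$ from $lt$. Add enough new fair facts for a sampler of error $2^{-\kappa}$, and define their complements. By Fact 1, a deterministic layer writes the sampler's output into the visible predicates, with the $i$-th individual in the order playing the role of $i$. The new facts are independent of the order, and $Q_n$ is exchangeable. Hence the ideal program has error at most $4\cdot2^{-\kappa}$.

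**Removing exact tests.** Let the polynomial $G(n)$ bound the number of ground test atoms, and let $K=\kappa+G$. Replace each test on $T$ by the block $h\Leftarrow(K(n)\,T)^2$. Given the earlier layers, $h(\bar x)$ is false if $T(\bar x)=0$. Otherwise it is true with probability at least $1-2^{-K}$.

Coupled layer by layer, the two programs differ with probability at most $G2^{-K}\le2^{-\kappa}$. The total error is at most $5\cdot2^{-\kappa}\le2^{-k}$. □

### A.2. Proof of Theorem 3

**Proof. Part 1.** We encode Hilbert's tenth problem by counts, as is done for query containment in [14]. Given an integer polynomial $f$ in $r$ variables, take the facts $\frac12:a_i(X)$ for $i\le r$, and the block

$$h\Leftarrow f\Big(\sum\nolimits_X[a_1(X)],\dots,\sum\nolimits_X[a_r(X)]\Big)^2-1.$$

If $f$ has no root in $\mathbb N^r$, the count term is nonnegative and the program is proper. If it has a root, then for large $n$ some outcome of positive probability has that root as its vector of counts. Given this outcome, $h$ has probability $-1$. The existence of a root is undecidable [20].

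**A propositional construction.** Let a Boolean circuit compute $s(x,y)\in\{-1,0,1\}$. Steps 1–3 in the proof of Theorem 1 have the following version, which can be built in polynomial time.

The base consists of fair facts $x_i,x_i'$, and $\Delta=\sum_i([x_i]+[x_i']-1)^2$. The work layer has a pair of fair facts for each bit of $y$ and for the final coin of Proposition 2. The atoms $full$ and $clash$ are defined directly. The atoms $plus$ and $minus$ are defined by pushing the circuit's negations to its inputs, and reading each negated input from the primed fact.

Saturate the work layer by $t\Leftarrow\Delta+S$, and call the result $R_1$. As in Step 3, the model that contains $t$ and has the valid base $x$ has probability $2^{-L}\sum_ys(x,y)$, for a known integer $L$ of polynomial magnitude. All other models have nonnegative probability.

**Part 2.** After multiplication by the product of the rule denominators, $\mathrm P_R(M)$ is a GapP function of $(R,M)$. Improperness is therefore in $\mathrm{NP}^{\mathrm{PP}}$: guess $M$ and test the sign.

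E-MAJSAT asks whether, for some $x$, a majority of the strings $y$ satisfy a formula $\varphi(x,y)$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [19]. Let $s=-1$ where $\varphi$ holds, and $s=1$ elsewhere. Then $R_1$ is improper exactly on the yes-instances.

**Part 3.** The map $\xi\mapsto3\xi^2-2\xi^3$ preserves $[0,1]$, and preserves the form of a GapP function divided by a power of two. Iterating it shows that the thresholds defining promise-AWPP may be any constants $0<\alpha<\frac12<\beta<1$, as in [9].

For membership, the probability of a literal is $g/D$, where $g$ is in GapP and $D$ is the product of the rule denominators. Replace $1/D$ by $\lfloor2^\ell/D\rfloor/2^\ell$, where $2^\ell\ge100D$. This multiplies the probability by a number in $[0.99,1]$, which suffices.

For hardness, suppose that $\xi=g(u)/2^{\ell}$ lies in $[0.9,1]$ on yes-instances and in $[0,0.1]$ on no-instances. Use the construction with an empty base and $\sum_ys(y)=7g(u)$. Then $R_1$ is proper, and $\mathrm P_{R_1}(t)=7g(u)2^{-L}$. Saturate all of its atoms by

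$$\mathit{fail}\Leftarrow3-(L-\ell)[t].$$

By (1), the models without $\mathit{fail}$ have nonnegative probabilities, and

$$\tfrac78\xi\ \le\ \mathrm P(\neg\mathit{fail})\ \le\ \tfrac78\xi+\tfrac18\ \le\ 1.$$

So the program is proper. The literal $\neg\mathit{fail}$ has probability above $\frac23$ on yes-instances and below $\frac13$ on no-instances.

Finally, satisfiability of formulas promised to have at most one solution is in promise-AWPP. A randomized polynomial-time algorithm for it implies $\mathrm{NP}=\mathrm{RP}$ [23]. □
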